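# The Price of Attention in Explanation-Based Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teaching model of Chen et al. (2018), a learner first decides which attributes of an example to inspect and then predicts its label. We ask how much of the cost of teaching is due to the first step. Suppose that attributes take $q$ values and that every hypothesis justifies each label by a sufficient explanation on at most $s$ attributes. A learner who already knows where to look needs $q^s$ examples in the worst case. We prove that a learner who does not know needs, up to absolute constants,

$$N_q(s)=\sum_{j=0}^{s}\binom{s}{j}^2(q-1)^j$$

explained examples in the worst case, with no dependence on the number of attributes. Attention is therefore asymptotically free when $s\ll\sqrt q$, and beyond that point its price is exponential in $s/\sqrt q$. We determine the exact limiting price at the threshold. For three-valued attributes, we also show that the length of the longest lesson without a redundant example is exactly the central Delannoy number $N_3(s)$. The proofs rest on new extensions of the Bollobás two families theorem to alphabets with more than two letters.

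## 1 Introduction

How many examples does it take to teach someone where to look? Is this harder than teaching her what to conclude once she looks in the right place? A novice birder has to learn both: that the bill matters in this photograph, and which species has a bill of that shape.

Chen et al. (2018) made the distinction formal by splitting a learner's hypothesis into an *attention function* and a *decision function*. Their teacher supplies each label together with a few highlighted attributes. They showed that highlights can save arbitrarily many examples, and they compared their greedy algorithm, NOTES, with the optimal teacher. They also observed that the problem reduces to label-based teaching when the learner knows the true attention function. These results leave open how large the optimal teaching set is, and how much it grows when attention must be taught as well.

The answer depends on how many values an attribute can take. In the bird experiments of Chen et al., visual attributes are grouped into 22 categorical features, of which two are highlighted per image. Their model also allows attributes to be absent, and a yes/no attribute that may be absent has three values. Classical extremal set theory applies directly to two-valued attributes. For larger alphabets its direct application gives the wrong exponential rate.

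**Our contribution.** We determine the worst-case size of an optimal explanatory teaching set within absolute constants, for every alphabet size $q\ge3$ and every explanation size $s$. It is

$$\Theta\!\left(\frac{\big(q+2\sqrt{q-1}\big)^s}{\sqrt{1+s/\sqrt q}}\right),$$

compared with $q^s$ when attention is known. If $q\to\infty$ and $s/\sqrt q\to\tau$, the ratio of the two costs converges to the modified Bessel function $I_0(2\tau)$. The upper bound is achieved by a pruning algorithm that does not use the learner's prior. The lower bound holds with independent priors on attention and decision, and even for constant error.

We then consider teachers who do no planning and merely avoid redundant examples. We show that their worst-case cost has the same exponential rate. For $q=3$ we find it exactly, by a polynomial argument in characteristic two.

## 2 Related Work

**Machine teaching.** Goldman & Kearns (1995) introduced the teaching dimension. Singla et al. (2014) gave a greedy teacher for stochastic learners. It was extended to explanations by Chen et al. (2018) and Mac Aodha et al. (2018), and Devidze et al. (2020) studied teachers with imperfect knowledge. The general guarantees in this line compare a teacher with the optimum, whereas we bound the optimum itself. Feature feedback has also been studied from the learner's side (Poulis & Dasgupta, 2017; Dasgupta et al., 2018), under assumptions such as a bounded number of relevant features or clusters. We restrict only the individual explanations.

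**Sufficient explanations.** A set of attribute values that forces a prediction is called a certificate or a sufficient reason (Shih et al., 2018). Blanc et al. (2022) study the cost of finding one. Blum et al. (2025) study a different kind of certificate, made of training examples.

**Two families theorems.** Let $A_1,\dots,A_M$ be sets of size at most $a$ and $B_1,\dots,B_M$ sets of size at most $b$, with $A_i\cap B_i=\emptyset$. Bollobás (1965) proved that $M\le\binom{a+b}{a}$ if $A_i\cap B_j\neq\emptyset$ for all $i\ne j$. Following Lovász (1977), Frankl (1982) and Kalai (1984) showed that it suffices to assume this for $i<j$. There are extensions to partitioned ground sets (Alon, 1985), tuples of sets (Hegedüs & Frankl, 2023), and weighted families of subspaces (Scott & Wilmer, 2019; Wu et al., 2026).

We need a version for partial assignments over $q$ letters. Encoding one assignment by its $s$ attribute–value pairs, and the other by the $s(q-1)$ pairs that contradict it, gives the bound $\binom{qs}{s}$. We know of no better bound in the literature. Its exponential base is $6.75$ for $q=3$ and about $eq$ for large $q$. We show that the true base is $q+2\sqrt{q-1}$, which is about $5.83$ for $q=3$.

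Several of our tools are borrowed. The pruning algorithm computes a representative family (Monien, 1985; Fomin et al., 2016). Our random process generalizes the random ordering proof of Bollobás's theorem and the random bipartition behind the inequality of Tuza (1987). Lattice paths were used to build set pairs by Király et al. (2012). Our rank arguments adapt the general-position method of Lovász, the product argument of Alon, and the resultants of Blokhuis (1990).

## 3 Problem Statement

### 3.1 Examples and hypotheses

The ground set $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_m\}$ consists of distinct attribute vectors in $[q]^k$, where $[q]=\{1,\dots,q\}$. Labels lie in $\{+,-\}$. More labels are treated in §6.

A *literal* $(u,v)$ says that attribute $u$ has value $v$. A *view* $A$ is a set of literals on distinct attributes, and $\operatorname{dom}A$ is the set of those attributes. Two views *conflict*, written $A\perp B$, if they give different values to some attribute. Otherwise they are *compatible*, which means that some vector extends both.

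**Attention and decision.** A hypothesis is a pair $h=(f,g)$. The attention function highlights a set $f(\mathbf x)\subseteq[k]$, and the decision function outputs $h(\mathbf x)=g(\mathbf x,f(\mathbf x))$. We write $A^h(\mathbf x)$ for the view obtained by restricting $\mathbf x$ to $f(\mathbf x)$.

**Sufficiency.** Chen et al. assume informally that a sparse set of attributes determines each label. We formalize this as follows. Fix $s\ge1$. A hypothesis is *admissible* if its views have size at most $s$ and, for all $\mathbf x,\mathbf x'\in\mathcal X$,

$$h(\mathbf x)\ne h(\mathbf x')\quad\Longrightarrow\quad A^h(\mathbf x)\perp A^h(\mathbf x').\tag{3.1}$$

Condition (3.1) holds exactly when some classifier on $[q]^k$ outputs $h(\mathbf x)$ on every vector extending $A^h(\mathbf x)$, for each $\mathbf x\in\mathcal X$. For instance, a decision tree of depth $s$ is admissible if it highlights the attributes it reads.

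We require every hypothesis of the learner to be admissible. This is a real restriction, since local linear approximations such as LIME need not satisfy it.

### 3.2 Protocol and learner

The target $h^*=(f^*,g^*)$ gives $\mathbf x_i$ a label $y_i$ and a view $A_i^*$. The teacher shows both for each $i$ in a set $\mathcal S\subseteq[m]$. A hypothesis is *consistent* with $\mathcal S$ if it reproduces these labels and views.

The learner has a prior on admissible hypotheses with $\mathbb P[h^*]>0$. She draws her hypothesis from the prior conditioned on consistency. This is the noise-free learner of Chen et al., and noise is added in §6. They take $f$ and $g$ to be independent under the prior. Our bounds on optimal teaching hold whether or not independence is imposed.

Let $\mathrm{OPT}(\epsilon)$ be the least $|\mathcal S|$ for which the learner mislabels at most an $\epsilon$ fraction of $\mathcal X$ in expectation.

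### 3.3 The price of attention

Let $T_q(s)$ be the supremum of $\mathrm{OPT}(0)$ over all $k$, ground sets, priors and targets. Two elementary baselines put this quantity in context.

**Proposition 1.** *(a) Over instances with $\mathbb P[f^*]=1$, the largest value of $\mathrm{OPT}(0)$ is $q^s$. (b) If attention is unknown and only labels are shown, zero error can require $\binom ks$ examples, even when $\mathbb P[g^*]=1$.*

We call $T_q(s)/q^s$ the *price of attention*. By part (b), it would be infinite without explanations.

We also consider less careful teachers. A set of shown examples *implies* $\mathbf x$ if every consistent admissible hypothesis labels $\mathbf x$ correctly. A sequence of examples is *informative* if none is implied by its predecessors. Let $L_q(s)$ be the largest length of an informative sequence over all instances. A maximal informative sequence implies all of $\mathcal X$, so

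$$T_q(s)\le L_q(s).\tag{3.2}$$

## 4 The PRUNE Algorithm

An example is worth showing if it rules out a rival explanation that the other examples leave open. For $i\in\mathcal S$, call a view $B$ with $|B|\le s$ a *rival* of $i$ in $\mathcal S$ if

- $B$ is compatible with $A_i^*$, and
- $B\perp A^*_j$ for every $j\in\mathcal S\setminus\{i\}$ with $y_j=y_i$.

Algorithm 1 discards examples that have no rival.

```
Algorithm 1: PRUNE
Input:  labels and views of x_1, ..., x_m; explanation size s.
  S ← {1, ..., m}
  for i = 1, ..., m do
      if i has no rival in S then S ← S \ {i}
Output: teaching set S.
```

A rival can be found by branching. Starting from the empty view, pick a view $A_j^*$ that still has to be contradicted, and try each of the at most $s(q-1)$ literals that contradict it. The depth is at most $s$, so PRUNE runs in time $(qs)^s\,\mathrm{poly}(m,k)$.

The surviving views and their rivals form the following structure. Consider pairs of views $(A_i,B_i)$, $i=1,\dots,M$, each view of size at most $s$, with $A_i$ compatible with $B_i$. They form a *symmetric system* if $A_i\perp B_j$ for all $i\neq j$, and a *skew system* if $A_i\perp B_j$ for all $i<j$. Let $\mathrm{Sym}_q(s)$ and $\mathrm{Skew}_q(s)$ be the largest possible $M$, over any number of attributes.

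**Lemma 2.**

*(a) PRUNE returns at most $2\,\mathrm{Sym}_q(s)$ examples, and they imply all of $\mathcal X$.*

*(b) Some instance with independent priors on $f$ and $g$ has $\mathrm{OPT}(\epsilon)\ge(1-2\epsilon)\,\mathrm{Sym}_q(s)$ for all $\epsilon\geq0$.*

*(c) $L_q(s)=\mathrm{Skew}_q(s)$.*

For $q=2$, the classical theorems of §2 give $\mathrm{Sym}_2(s)=\mathrm{Skew}_2(s)=\binom{2s}{s}$. From now on $q\ge3$, and we write

$$\gamma=\big(1+\sqrt{q-1}\big)^2=q+2\sqrt{q-1}.$$

Large systems come from a match between two players. Letter $1$ scores for the first player, letter $q$ scores for the second, and every other letter is a draw that scores for both. There are $N_q(s)$ sequences of rounds that end with the score tied at $s$. Each player's view lists the rounds in which she scored.

**Lemma 3.** *$\mathrm{Skew}_q(s)\ge N_q(s)$ and $\mathrm{Sym}_q(s)\ge(q-2)N_q(s-1)$.*

The main step is to show that additional attributes cannot improve much on this construction.

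**Lemma 4.**

*(a) $\mathrm{Skew}_q(s)\le\gamma^s$.*

*(b) $\mathrm{Sym}_q(s)\le 2q\,N_q(s-1)$.*

*(c) $\mathrm{Skew}_q(s)\le N_{q+2}(s)$.*

In the Boolean random ordering argument, each element passes directly from one side to the other. For (a) and (b) we insert an intermediate phase, during which an attribute is available to both sides but with only one value. We choose the length of this phase so that, at any fixed time, a literal shared by $A_i$ and $B_i$ costs exactly as much as two unshared literals.

**Theorem 5.** *For all $q\ge3$ and $s\ge1$,*

$$(q-2)\,N_q(s-1)\ \le\ T_q(s)\ \le\ \min\{4q\,N_q(s-1),\ N_{q+2}(s)\},$$

*and PRUNE reaches zero error with at most $4qN_q(s-1)$ examples. In particular,*

$$\tfrac16N_q(s)\le T_q(s)\le4N_q(s)\qquad\text{and}\qquad T_q(s)=\Theta\!\left(\frac{\gamma^s}{\sqrt{1+s/\sqrt q}}\right)$$

*with absolute constants. If $q\to\infty$ and $s=o(q)$, then $T_q(s)=(1+o(1))N_q(s)$.*

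**Corollary 6.** *Along any sequence of pairs $(q,s)$, the price of attention is bounded if and only if $s/\sqrt q$ is bounded. If $q\to\infty$ and $s/\sqrt q\to\tau\in[0,\infty)$, then*

$$\frac{T_q(s)}{q^s}\longrightarrow I_0(2\tau)=\sum_{j\ge0}\frac{\tau^{2j}}{(j!)^2}.$$

Thus, when $s\ll\sqrt q$, teaching attention and decision together costs asymptotically as much as teaching a lookup table on $s$ known attributes. All proofs are in §8.

## 5 Teaching Without Planning

The quantity $L_q(s)$ bounds the cost of every teacher who avoids implied examples. It also bounds the number of label mistakes that the learner makes on any stream of explained examples, because her mistakes form an informative sequence. Likewise, it bounds the abstentions of a learner who answers only when certain, as in Li et al. (2008).

For three letters we prove an exact two families theorem.

**Lemma 7.** *Let $(A_i,B_i)$, $i=1,\dots,M$, be compatible pairs of views over a three-letter alphabet, with $|A_i|\le a$ and $|B_i|\le b$. If $A_i\perp B_j$ for all $i<j$, then*

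$$M\le\sum_{j\geq 0}\binom aj\binom bj2^j,$$

*and this bound is attained for all $a,b\geq1$.*

The right side is the Delannoy number $D(a,b)$. The proof uses a special feature of three letters. Excluding two values of a linear form takes a quadratic polynomial, and in characteristic two the square of a linear form has no cross terms.

**Theorem 8.** *For every $s\geq1$ we have $L_3(s)=N_3(s)$. For every $q\geq3$,*

$$N_q(s)\le L_q(s)\le\min\{\gamma^s,\ N_{q+2}(s)\}.$$

*Hence $L_q(s)^{1/s}\to\gamma$ for fixed $q$, and $L_q(s)=(1+o(1))N_q(s)$ when $s=o(q)$.*

For example, with yes/no/absent attributes and two highlights per example, the learner makes at most $13$ mistakes, however many attributes there are.

## 6 Extensions and Numerical Values

The upper bound extends to noisy learners, random examples and multiple labels. Part (b) below uses a standard leave-one-out argument, as in Kane et al. (2017).

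**Proposition 9.** *Let $U=4qN_q(s-1)$.*

*(a) Suppose that an inconsistent example multiplies the weight of a hypothesis by at most $\nu\in(0,1)$ instead of eliminating it, and that examples may be repeated. Then $U\big\lceil\ln\frac1{\mathbb P[h^*]\epsilon}\big/\ln\frac1\nu\big\rceil$ presentations suffice for expected error $\epsilon\in(0,1)$.*

*(b) After $n$ explained examples drawn independently and uniformly from $\mathcal X$, the noise-free learner has expected error at most $U/(n+1)$.*

*(c) With any number of class labels, $2U$ examples suffice for zero error.*

Table 1 compares our bounds with the classical encoding of §2. The lower bounds come from Proposition 1 and Theorem 5, and the upper bounds from Theorems 5 and 8.

| $(q,s)$ | Known attention, $q^s$ | $T_q(s)$ at least | $T_q(s)$ at most | $\binom{qs}{s}$ |
|---|---|---|---|---|
| $(3,2)$ | 9 | 9 | 13 | 15 |
| $(3,10)$ | 59,049 | 1,462,563 | 8,097,453 | 30,045,015 |
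| $(16,4)$ | 65,536 | 77,504 | 172,806 | 635,376 |
| $(100,2)$ | 10,000 | 10,000 | 10,606 | 19,900 |

Table 1: Worst-case sizes of optimal teaching sets.

## 7 Conclusion

When explanations are short and sufficient, teaching attention raises the exponential base of the worst-case cost from $q$ to $q+2\sqrt{q-1}$. The increase becomes significant when explanations mention about $\sqrt q$ attributes.

Two questions remain. We have not found the exact constant in Theorem 5 for fixed $q$. We also do not know whether $L_q(s)=N_q(s)$ for $q\ge4$, where our bounds differ by a factor of $O\big(\sqrt{1+s/\sqrt q}\big)$.

## References

Alon, N. An extremal problem for sets with applications to graph theory. *J. Combin. Theory Ser. A*, 1985.

Blanc, G., Koch, C., Lange, J., and Tan, L.-Y. The query complexity of certification. In *STOC*, 2022.

Blokhuis, A. Solution of an extremal problem for sets using resultants of polynomials. *Combinatorica*, 1990.

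Blum, A., Hanneke, S., Pabbaraju, C., and Saless, D. Proofs as explanations: Short certificates for reliable predictions. arXiv:2504.08377, 2025.

Bollobás, B. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 1965.

Chen, Y., Mac Aodha, O., Su, S., Perona, P., and Yue, Y. Near-optimal machine teaching via explanatory teaching sets. In *AISTATS*, 2018.

Dasgupta, S., Dey, A., Roberts, N., and Sabato, S. Learning from discriminative feature feedback. In *NeurIPS*, 2018.

Devidze, R., Mansouri, F., Haug, L., Chen, Y., and Singla, A. Understanding the power and limitations of teaching with imperfect knowledge. In *IJCAI*, 2020.

Fomin, F. V., Lokshtanov, D., Panolan, F., and Saurabh, S. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM*, 2016.

Frankl, P. An extremal problem for two families of sets. *European J. Combin.*, 1982.

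Goldman, S. A. and Kearns, M. J. On the complexity of teaching. *JCSS*, 1995.

Hegedüs, G. and Frankl, P. Variations on the Bollobás set-pair theorem. arXiv:2307.14704, 2023.

Kalai, G. Intersection patterns of convex sets. *Israel J. Math.*, 1984.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. In *FOCS*, 2017.

Király, Z., Nagy, Z. L., Pálvölgyi, D., and Visontai, M. On families of weakly cross-intersecting set pairs. *Fundamenta Informaticae*, 2012.

Li, L., Littman, M. L., and Walsh, T. J. Knows what it knows: A framework for self-aware learning. In *ICML*, 2008.

Lovász, L. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

Mac Aodha, O., Su, S., Chen, Y., Perona, P., and Yue, Y. Teaching categories to human learners with visual explanations. In *CVPR*, 2018.

Monien, B. How to find long paths efficiently. *Annals of Discrete Mathematics*, 1985.

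Poulis, S. and Dasgupta, S. Learning with feature feedback: From theory to practice. In *AISTATS*, 2017.

Scott, A. and Wilmer, E. Combinatorics in the exterior algebra and the Bollobás two families theorem. arXiv:1907.06019, 2019.

Shih, A., Choi, A., and Darwiche, A. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.

Singla, A., Bogunovic, I., Bartók, G., Karbasi, A., and Krause, A. Near-optimally teaching the crowd to classify. In *ICML*, 2014.

Tuza, Z. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 1987.

Wu, Y., Li, Y., Lu, L., and Feng, L. Subspace variations of the weighted skew Bollobás theorem. arXiv:2603.02698, 2026.

## 8 Proofs

Throughout, $r=q-1$. When bounding the size of a system, we may pad each view to its maximum allowed size with fresh attributes, each used once. This changes no conflicts.

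**Proof of Proposition 1.** (a) Choose a maximal set $\mathcal S$ of examples whose target views pairwise conflict. Each view is extended by at least a $q^{-s}$ fraction of $[q]^k$, and these sets of extensions are disjoint. So $|\mathcal S|\le q^s$.

By maximality, every example has a view compatible with that of some shown example. By (3.1), an admissible hypothesis with attention $f^*$ gives the two examples the same label. Every consistent hypothesis in the support of the prior therefore agrees with the target.

For equality, take $\mathcal X=[q]^s$, highlight all attributes, and use the uniform prior on labelings.

(b) Let $\mathcal X$ consist of the vectors in $\{1,q\}^k$ with exactly $s$ ones. Let $g^*$ output $+$ exactly when the view is nonempty and all its values are $1$. The target highlights nothing, so all its labels are $-$.

For each $\mathbf x\in\mathcal X$, let $f_{\mathbf x}$ highlight the ones of $\mathbf x$ on input $\mathbf x$. On any other input $\mathbf x'$, let it highlight one attribute where $\mathbf x$ is $1$ and $\mathbf x'$ is $q$. Then $(f_{\mathbf x},g^*)$ is admissible and mislabels only $\mathbf x$. If all these hypotheses have positive prior, every label must be shown. □

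**Proof of Lemma 2.** (a) The algorithm maintains the following invariant for each label $y$:

> If a view of size at most $s$ conflicts with $A_j^*$ for all $j\in\mathcal S$ with $y_j=y$, then it conflicts with $A_j^*$ for all $j\in[m]$ with $y_j=y$.

This holds initially. When $i$ is deleted it has no rival, so any view of size at most $s$ that conflicts with the remaining views of label $y_i$ also conflicts with $A_i^*$. The invariant is therefore preserved.

Suppose that an admissible $h$ is consistent with the output and mislabels $\mathbf x_l$. By (3.1), $A^h(\mathbf x_l)$ conflicts with $A_j^*$ for every $j\in\mathcal S$ with $y_j=y_l$. By the invariant, it conflicts with $A_l^*$. This is impossible, since both views are restrictions of $\mathbf x_l$.

Each surviving index $i$ had a rival $B_i$ when it was examined, and $B_i$ remains a rival as $\mathcal S$ shrinks. For each label, the surviving pairs $(A_i^*,B_i)$ form a symmetric system. Hence $|\mathcal S|\le2\,\mathrm{Sym}_q(s)$.

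(b) Take a symmetric system of size $M$, and let $\mathbf x_i$ extend both $A_i$ and $B_i$. These vectors are distinct because $A_i\perp B_j$ for $i\neq j$. For $\sigma\in\{+,-\}^M$, let $h_\sigma$ give $\mathbf x_i$ the label $\sigma_i$, with view $A_i$ if $\sigma_i=+$ and view $B_i$ otherwise. Each $h_\sigma$ is admissible.

Use the uniform prior on $\sigma$, with any target. Showing $\mathbf x_i$ reveals only $\sigma_i$, so the expected error is $(1-|\mathcal S|/M)/2$. This gives the bound.

It remains to check that the prior is a product. Let $I=\{i:A_i\ne B_i\}$. The attention function of $h_\sigma$ depends only on $(\sigma_i)_{i\in I}$. Define the decision function on views by $g(A_i)=+$ and $g(B_i)=-$ for $i\in I$, and by $g(A_i)=\sigma_i$ for $i\notin I$. This is well defined, because in a symmetric system views with different indices are distinct. It depends only on $(\sigma_i)_{i\notin I}$, so $f$ and $g$ are independent.

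(c) Let $\mathbf z_1,\dots,\mathbf z_M$ be an informative sequence, with target views $C_t$. For each $t$, choose an admissible hypothesis that is consistent with the earlier examples and mislabels $\mathbf z_t$. Let $W_t$ be its view of $\mathbf z_t$. Then $C_t$ and $W_t$ are compatible. By (3.1):

- $C_{t'}\perp W_t$ if $t'<t$ and the two examples have the same true label;
- $C_{t'}\perp C_t$ if they have different true labels.

List the pairs $(C_t,W_t)$ of the positive examples in increasing order of $t$. Follow them by the pairs $(W_t,C_t)$ of the negative examples in decreasing order of $t$. The result is a skew system of size $M$.

Conversely, given a skew system, let $\mathbf x_i$ extend both $A_i$ and $B_i$. These vectors are again distinct. For $1\le t\le M+1$, let $h_t$ label $\mathbf x_i$ positive with view $A_i$ when $i<t$, and negative with view $B_i$ when $i\ge t$. Each $h_t$ is admissible. With target $h_{M+1}$, the hypothesis $h_t$ shows that $\mathbf x_t$ is not implied by its predecessors. □

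**Proof of Lemma 3.** In a word over $[q]$, the first player scores at each letter other than $q$, and the second scores at each letter other than $1$. Let $\mathcal W(a,b)$ be the set of words with final score $(a,b)$. Then

$$\sum_{a,b}|\mathcal W(a,b)|\,x^ay^b=\frac1{1-x-y-(q-2)xy}=\sum_{j\ge0}\frac{(rxy)^j}{(1-x)^{j+1}(1-y)^{j+1}}.$$

Hence

$$|\mathcal W(a,b)|=\sum_j\binom aj\binom bjr^j.\tag{8.1}$$

Counting instead by the number $c$ of draws gives

$$N_q(s)=\sum_{c=0}^s\binom{2s-c}{s}\binom sc(q-2)^c.\tag{8.2}$$

For $w\in\mathcal W(a,b)$, put

$$A_w=\{(u,w_u):w_u\ne q\},\qquad B_w=\{(u,w_u):w_u\ne1\}.$$

These views are compatible and have sizes $a$ and $b$. Every letter scores, so no word of $\mathcal W(a,b)$ is a proper prefix of another. If $w$ precedes $w'$ lexicographically, then $w_u<w'_u$ at their first difference. Thus $w_u\ne q$ and $w'_u\ne1$, which gives $A_w\perp B_{w'}$. Taking $a=b=s$ proves the first claim.

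For the second claim, keep the $(q-2)N_q(s-1)$ words of $\mathcal W(s,s)$ that end in a draw. Let $w,w'$ be two of them, with lengths $n,n'$, and suppose that $A_w$ is compatible with $B_{w'}$. At each position $u\le\min(n,n')$,

$$w_u=w'_u\quad\text{or}\quad w_u=q\quad\text{or}\quad w'_u=1.$$

In all three cases, the first player scores at least as much at position $u$ in $w'$ as in $w$, and the second scores at most as much.

If $n<n'$, the first player has at least $s$ points after $n$ letters of $w'$ and scores again at its final draw. This is impossible. If $n'<n$, the same argument applies to the second player in $w$.

So $n=n'$. Since the totals agree, the scores agree at every position. Then $w_u=q$ forces $w'_u=q$, and $w'_u=1$ forces $w_u=1$. Hence $w=w'$, and the system is symmetric. □

**Proof of Lemma 4.** We first construct the random process used in (a) and (b). For $t\in[0,1]$, define

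$$d(t)=1+(q-2)t,\qquad\mu(t)=\frac{1-t}{d(t)},\qquad\eta(t)=t\,\mu(t).$$

Then $t+\mu+(q-2)t\mu=1$ and $\mu'=-r/d^2$. The functions

$$\Phi=1-(1-t)\mu=1-\mu+\eta,\qquad\Psi=t(1-\mu)=t-\eta$$

increase continuously and strictly from $0$ to $1$, and they satisfy $\Phi-\Psi=q\eta$.

Give each attribute $u$ an independent uniform pair $(\omega_u,\xi_u)\in[q]\times[0,1]$. At time $t$, call $u$

- *early* if $\xi_u>\Phi(t)$,
- *intermediate* if $\Psi(t)<\xi_u\le\Phi(t)$,
- *late* if $\xi_u\le\Psi(t)$.

A literal $(u,v)$ is *left-open* if $u$ is late, or if $u$ is intermediate and $\omega_u=v$. It is *right-open* if $u$ is early, or if $u$ is intermediate and $\omega_u=v$. A view is left-open or right-open if all its literals are. Three properties follow.

1. A left-open literal stays left-open at later times. A right-open literal was right-open at all earlier times.
2. If $A$ is left-open and $B$ is right-open at the same time, they are compatible. Indeed, a common attribute $u$ must be intermediate, and both views give it the value $\omega_u$.
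3. At time $t$, a literal is left-open with probability $\Psi+\eta=t$ and right-open with probability $1-\Phi+\eta=\mu$. It is both with probability $\eta=t\mu$.

Pad all views to size $s$. Let $E_i(t)$ be the event that $A_i$ is left-open and $B_i$ is right-open at time $t$. By property 3 and independence across attributes,

$$\mathbb P[E_i(t)]=t^s\mu^s=\eta(t)^s,$$

however many literals $A_i$ and $B_i$ share.

*Part (a).* In a skew system, property 2 shows that the events $E_i(t)$ are disjoint for each fixed $t$. At $t=1/(1+\sqrt r)$ we have $\mu=t$ and $\eta=1/\gamma$. Hence $M\le\gamma^s$.

*Part (b).* In a symmetric system, even the events $E_i=\bigcup_tE_i(t)$ are disjoint. Suppose that $E_i(t)$ and $E_j(t')$ both hold, with $t\le t'$. At time $t$, the view $A_i$ is left-open and $B_j$ is right-open. They are therefore compatible, so $i=j$.

Put $n=s-1$ and $J=\int_0^1\eta^n\,dt$. We will show that

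$$\mathbb P[E_i]\ge\frac{sJ}{q}\qquad\text{and}\qquad J\ge\frac1{2s\,N_q(n)}.\tag{8.3}$$

Together with disjointness, these give $M\le2qN_q(s-1)$.

The relation between $t$ and $\mu$ is symmetric, so $t\mapsto\mu(t)$ is an involution that preserves $\eta$. Substituting it in the integral gives

$$J=\int_0^1\eta^n\,\frac r{d^2}\,dt.\tag{8.4}$$

Also $\int_0^1\eta^n\eta'\,dt=0$, because $\eta(0)=\eta(1)=0$. Since $\Phi'=r/d^2+\eta'$, it follows that

$$J=\int_0^1\eta^n\,\Phi'\,dt.\tag{8.5}$$

*First inequality in (8.3).* For each $(u,v)\in A_i$, let $t_u$ be the first time at which this literal is left-open. These $s$ times are independent, and they are uniform on $[0,1]$ by property 3. The event $E_i(t_u)$ forces $t_u$ to be the largest of them. So the $s$ events $E_i(t_u)\subseteq E_i$ are disjoint up to null sets. It suffices to show that each has probability at least $J/q$.

Suppose first that $u\in\operatorname{dom}B_i$. Then $(u,v)\in B_i$, by compatibility. With probability $1/q$ we have $\omega_u=v$. In that case $t_u$ has distribution function $\Phi$, and $(u,v)$ is almost surely right-open at time $t_u$. The other attributes are independent of $u$, and they carry $n$ literals of each view. Thus, by (8.5),

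$$\mathbb P[E_i(t_u)]\ge\frac1q\int_0^1t^n\mu^n\,\Phi'\,dt=\frac Jq.$$

Suppose instead that $u\notin\operatorname{dom}B_i$. Then

$$\mathbb P[E_i(t_u)]=\int_0^1t^n\mu^{n+1}\,dt.$$

Differentiating $\Phi=1-(1-t)\mu$ gives $\Phi'=\mu(1+r/d)\le q\mu$. By (8.5), the integral is again at least $J/q$.

*Second inequality in (8.3).* For $n=0$ we have $J=1$, so assume $n\ge1$. Draw $2n+1$ independent points in $[0,1]$. Of these, $n+1$ are red and uniform. The other $n$ are blue, with distribution function $1-\mu=rt/d$ and density $r/d^2$. We compute the probability that the median has each color, summing over the number $j$ of blue points below it.

A given red point at position $t$ is the median with probability

$$\sum_j\binom nj\Big(\frac{rt}d\Big)^j\Big(\frac{1-t}d\Big)^{n-j}\binom nj t^{n-j}(1-t)^j=N_q(n)\,\eta^n.$$

So the median is red with probability $sN_q(n)J$.

A given blue point at position $t$ is the median with probability

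$$\sum_j\binom{n-1}j\Big(\frac{rt}d\Big)^j\Big(\frac{1-t}d\Big)^{n-1-j}\binom{n+1}{j+1}t^{n-j}(1-t)^{j+1}=d\,\eta^n\sum_j\binom{n-1}j\binom{n+1}{j+1}r^j.$$

We have $n\binom{n-1}j\binom{n+1}{j+1}=(n+1)\binom nj\binom n{j+1}$. So the median is blue with probability

$$s\left(\sum_j\binom nj\binom n{j+1}r^{j+1/2}\right)\left(\int_0^1\eta^n\,\frac{\sqrt r}d\,dt\right).$$

The sum is at most $N_q(n)$, by Cauchy–Schwarz applied to the sequence $\binom njr^{j/2}$ and its shift. The integral is at most $J$, by (8.4) and the inequality $\sqrt r/d\le(1+r/d^2)/2$. The median is either red or blue, so $1\le2sN_q(n)J$. This proves (8.3).

*Part (c).* Pad all views to size $s$, and put

$$C_i=\operatorname{dom}A_i\cap\operatorname{dom}B_i,\qquad H_i=\operatorname{dom}A_i\setminus C_i,\qquad V_i=\operatorname{dom}B_i\setminus C_i.$$

Fix $c$, and let $M_c$ be the number of pairs with $|C_i|=c$. By averaging, some $\omega\in[q]^k$ agrees with $A_i$ on $C_i$ for at least $M_cq^{-c}$ of these pairs. Keep only those pairs.

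For kept indices $i<j$, the conflict between $A_i$ and $B_j$ cannot lie in $C_i\cap C_j$, where both views agree with $\omega$. So it lies in $\operatorname{dom}A_i\cap V_j$ or in $H_i\cap C_j$.

For sets of integers $P,Q$, let $R(P,Q)=\prod_{u\in P,\,u'\in Q}(u-u')$. This vanishes exactly when $P$ and $Q$ intersect. The matrix on the kept indices with entries

$$R(\operatorname{dom}A_i,V_j)\cdot R(H_i,C_j)$$

is therefore triangular with nonzero diagonal.

When $|P|=a$ and $|Q|=b$, the quantity $R(P,Q)$ is a polynomial of degree at most $b$ in the $a$ elementary symmetric functions of $P$, with coefficients depending on $Q$. A matrix of such entries has rank at most $\binom{a+b}a$. The rank of an entrywise product is at most the product of the ranks, so

$$M_c\,q^{-c}\le\binom{2s-c}s\binom sc.$$

Summing over $c$ and applying (8.2) with $q+2$ in place of $q$ gives $M\le N_{q+2}(s)$. □

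**Proof of Theorem 5.** The first display and the guarantee for PRUNE follow from Lemmas 2–4 and (3.2).

Parseval's identity, applied to $(1+\sqrt r\,e^{i\theta})^s$, gives

$$N_q(s)=\frac1\pi\int_0^\pi\big(q+2\sqrt r\cos\theta\big)^s\,d\theta.\tag{8.6}$$

Thus $N_q(s)=\mathbb E[Z^s]$ for a random variable $Z\in[0,\gamma]$ with mean $q$. Since $Z$ and $Z^{s-1}$ have nonnegative covariance,

$$qN_q(s-1)\le N_q(s)\le\gamma N_q(s-1).$$

Termwise comparison gives $N_{q+2}(s)\le\big(\frac{q+1}{q-1}\big)^sN_q(s)$. Therefore

$$\frac{\sqrt r-1}{\sqrt r+1}=\frac{q-2}\gamma\le\frac{T_q(s)}{N_q(s)}\le\min\left\{4,\Big(\frac{q+1}{q-1}\Big)^s\right\}.$$

The left side exceeds $1/6$ for $r\ge2$. Both sides tend to $1$ when $q\to\infty$ and $s=o(q)$.

Finally, put $\kappa=4\sqrt r/\gamma$, so that $\kappa\le1$ and $\kappa=\Theta(1/\sqrt q)$. The integrand in (8.6) equals $\gamma^s(1-\kappa\sin^2(\theta/2))^s$. The factor after $\gamma^s$ is at most $\exp(-\kappa s\theta^2/\pi^2)$ on $[0,\pi]$, and it is at least $3/4$ for $\theta\le(1+\kappa s)^{-1/2}$. Hence $N_q(s)=\Theta\big(\gamma^s/\sqrt{1+\kappa s}\big)$. □

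**Proof of Corollary 6.** We have $(\gamma/q)^s=(1+2\sqrt r/q)^s=\exp(\Theta(s/\sqrt q))$, so the first claim follows from Theorem 5.

If $q\to\infty$ and $s/\sqrt q\to\tau$, then $s=o(q)$, and so $T_q(s)/N_q(s)\to1$. By (8.6) and dominated convergence,

$$\frac{N_q(s)}{q^s}=\frac1\pi\int_0^\pi\Big(1+\frac{2\sqrt r}q\cos\theta\Big)^sd\theta\ \longrightarrow\ \frac1\pi\int_0^\pi e^{2\tau\cos\theta}\,d\theta=I_0(2\tau).\qquad\square$$

**Proof of Lemma 7.** The lexicographic system in the proof of Lemma 3 attains the bound, by (8.1) with $r=2$.

For the upper bound, pad each $A_i$ to size $a$. Let $\mathbb K$ be the field of rational functions over $\mathbb F_2$ in independent indeterminates $\alpha_{u,l}$ and $c_{u,v}$, where $u\in[k]$, $l\in[a]$ and $v\in[3]$. To attribute $u$ associate the linear form

$$\ell_u(z)=\sum_{l=1}^a\alpha_{u,l}\,z_l$$

on $\mathbb K^a$. Any $a$ of these forms are linearly independent. So there is a unique point $z^{(i)}$ with $\ell_u(z^{(i)})=c_{u,v}$ for all $(u,v)\in A_i$.

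No other literal satisfies this equation. If $u\in\operatorname{dom}A_i$, this is because $c_{u,1},c_{u,2},c_{u,3}$ are distinct. If $u\notin\operatorname{dom}A_i$, it is because $\ell_u(z^{(i)})$ does not involve the indeterminate $c_{u,v}$.

Define

$$P_j(z)=\prod_{(u,v)\in B_j}\ \prod_{v'\ne v}\big(\ell_u(z)-c_{u,v'}\big).$$

Then $P_j(z^{(i)})=0$ exactly when $A_i\perp B_j$. The matrix of these evaluations is triangular with nonzero diagonal, so $P_1,\dots,P_M$ are linearly independent over $\mathbb K$.

For each literal of $B_j$, the product over $v'$ is a quadratic in $\ell_u(z)$. In characteristic two,

$$\ell_u(z)^2=\sum_l\alpha_{u,l}^2\,z_l^2,$$

so this quadratic lies in the span of $1,z_1,\dots,z_a,z_1^2,\dots,z_a^2$. Each $P_j$ is a product of at most $b$ such quadratics. Every monomial $z_1^{e_1}\cdots z_a^{e_a}$ in it therefore satisfies

$$\sum_l\lceil e_l/2\rceil\le b.$$

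Count these monomials by the number $p$ of nonzero exponents. There are $\binom ap$ choices for their positions. There are $\binom bp$ choices for the $p$ positive integers $\lceil e_l/2\rceil$ with sum at most $b$, and then $2^p$ choices for the exponents. Hence $M\le\sum_p\binom ap\binom bp2^p$. □

**Proof of Theorem 8.** By Lemma 2(c), $L_q(s)=\mathrm{Skew}_q(s)$. Lemma 7 with $a=b=s$ gives the equality for $q=3$. Lemma 3 and parts (a) and (c) of Lemma 4 give the general bounds. The asymptotic statements follow from the estimates of $N_q(s)$ and $N_{q+2}(s)$ in the proof of Theorem 5. □

**Proof of Proposition 9.** By Lemma 4(b), $2\,\mathrm{Sym}_q(s)\le U$.

(a) Every admissible hypothesis with nonzero error is inconsistent with the output of PRUNE. After $p$ passes through that output, these hypotheses have total weight at most $\nu^p$, while the target keeps weight $\mathbb P[h^*]$. The expected error is therefore at most $\nu^p/\mathbb P[h^*]$, which is at most $\epsilon$ for the stated number of passes.

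(b) Draw $n+1$ examples, the last serving as the test example. Call a draw *exposed* if it is not implied by the other $n$. For each exposed draw, choose an admissible hypothesis that is consistent with the others and mislabels it. Pair the target view of the draw with this hypothesis's view of it.

By (3.1), the pairs with a given true label form a symmetric system. So at most $U$ draws are exposed. By exchangeability, the test example is exposed with probability at most $U/(n+1)$, and the learner can err only in that event.

(c) Choose an inclusion-minimal $\mathcal S\subseteq[m]$ with the following property. For every label $y$ and every view $B$ of size at most $s$, if $B\perp A^*_j$ for all $j\in\mathcal S$ with $y_j\ne y$, then the same holds for all $j\in[m]$ with $y_j\neq y$.

Suppose that a consistent admissible $h$ gives $\mathbf x_l$ a wrong label $y$. Then (3.1) and this property give $A^h(\mathbf x_l)\perp A_l^*$, which is impossible. So $\mathcal S$ achieves zero error.

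By minimality, each $i\in\mathcal S$ has a label $y_i'\ne y_i$ and a view $B_i$ of size at most $s$ such that $B_i$ is compatible with $A_i^*$, and $B_i\perp A_j^*$ for all $j\in\mathcal S\setminus\{i\}$ with $y_j\ne y_i'$.

Choose a uniformly random set $Y$ of labels, and keep the indices $i$ with $y_i\in Y$ and $y_i'\notin Y$. Each index is kept with probability $1/4$, and the kept pairs $(A^*_i,B_i)$ form a symmetric system. Hence $|\mathcal S|\le4\,\mathrm{Sym}_q(s)\le2U$. □
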